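# Failure Sets of the First-Term Error Estimate for Krylov Subspace Approximations to Matrix Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The error of a Krylov subspace approximation to $f(A)v$ is often estimated by the first term of an expansion due to Saad and, for general $f$, to Jia and Lv. We ask on which sets of steps this estimate can fail, meaning that its ratio to the true error tends to zero. Let $A$ be a bounded operator and let the vectors $A^kv$ be linearly independent. We prove that an infinite set $X$ of steps is a failure set for some entire $f$ if and only if its complement is infinite, and for some finite Laplace transform $f(z)=\int_0^\tau e^{-tz}b(t)\,dt$ if and only if $\sum_{m\in X}1/m<\infty$. For Fourier transforms of compactly supported measures, such as the cosine and sine, the estimate is asymptotically exact on a set of lower density at least $1/2$, and $1/2$ is optimal. These results hold with or without restarting. When $f$ has singularities, the estimate can fail on the set of all steps. This is impossible if $f$ is analytic on a disc about the origin of radius greater than $3\|A\|$, and there are examples for every radius between $\|A\|$ and $2\|A\|$. We also give a symmetric tridiagonal matrix and a rational function without real poles for which the estimate is at most a constant times the cube of the error.

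## 1 Introduction

A Krylov subspace method for $f(A)v$ needs a rule for when to stop, and for general $f$ there is no equation whose residual could supply one. Saad [17] expanded the error of the Arnoldi approximation to $e^Av$ in a series and proposed the norm of the first term as an estimate. It is almost free to compute, and it underlies the error control in Expokit [18]. Jia and Lv [14] extended the expansion to arbitrary nodes, to restarted and deflated methods, and to every $f$ whose derivatives have a common bound on a set containing the field of values. On the basis of experiments and a heuristic argument [14, Remark 3.2], they concluded that the first term generally has the order of the error.

Rigorous results on this estimate have concentrated on the exponential and the related $\varphi$-functions. For these, Jawecki, Auzinger and Koch [13] showed that it is asymptotically correct as the time step tends to zero, and that it is an upper bound in the dissipative Hermitian case. Jawecki [12] extended the bound to dissipative problems with real Ritz values. Other quantities give certified bounds for Hermitian $A$, using quadrature for Stieltjes functions [8] or contour integrals [5]. The recent survey [1, Section 5.2] notes that many practical criteria remain heuristic and that guarantees tend to be tied to particular functions.

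For general $f$ the first term can vanish by accident at any given step, so it cannot always be reliable. In this paper we ask instead: *at which steps can it be wrong, and can it be wrong at all of them?* We have not found this question in the literature. Suppose that $A$ is bounded, the vectors $A^kv$ are linearly independent, and $f$ is not a polynomial. The answers are as follows.

- For entire $f$, the estimate is asymptotically exact along a subsequence. Nothing more holds, even under the hypothesis of [14]: every infinite set with infinite complement is a failure set (Theorem 4.1).
- For finite Laplace transforms, which describe $y'=-Ay+b(t)v$ with an arbitrary scalar source $b$, the failure sets are exactly the infinite sets with $\sum 1/m<\infty$ (Theorem 4.3).
- For Fourier transforms of compactly supported measures, asymptotically at least half of the steps are accurate (Corollary 4.1).
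- Analyticity on the field of values does not prevent failure on the set of all steps, even for symmetric $A$ (Theorems 5.1 and 5.2).

Statements about infinitely many steps need an operator or a restarted method. The estimates behind them, Theorems 3.1 and 4.2, hold for matrices with constants independent of the dimension, and so does Theorem 5.1.

When $A$ is the unilateral shift, the Arnoldi method truncates the Taylor series. Our question then concerns zeros of remainders of power series, a classical subject [4], and the sufficiency in Theorem 4.3 reduces to Müntz's theorem. Ivanov, Rivlin and Saff [11] studied when a function is determined by its divided differences at Chebyshev nodes or roots of unity. Here the nodes are the Ritz values of an arbitrary operator, and all of them may move at every step.

Section 2 sets up the methods and the estimate. Section 3 proves an inequality that links the quality of the estimate at different steps. Section 4 determines the failure sets for entire functions, Section 5 treats functions with singularities, and Section 6 concludes.

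Throughout, $A$ is a matrix or a bounded operator on a Hilbert space, and $\|A\|\le r$. One may first replace $A$ by $A-\sigma I$ and $f$ by $f(\cdot+\sigma)$ to reduce $r$. Arithmetic is exact. We write $S$ for the shift $Se_j=e_{j+1}$ on $\ell^2$, and $c,C$ for positive constants that may change from line to line. A set $X$ of positive integers is *sparse* if $\sum_{m\in X}1/m<\infty$.

## 2 Krylov subspace approximations and the first term

### 2.1 The interpolation nodes

We count one step for each product with $A$. After $m$ steps, each of the three methods considered in [14] returns $q_{m-1}(A)v$, where $q_{m-1}$ is the Hermite interpolant of $f$ at the zeros of a monic polynomial $\chi_m$ of degree $m$. These zeros are:

- for the Arnoldi method, the eigenvalues of the Hessenberg matrix $H_m=[h_{i,j}]$ [17];
- for the restarted method, the Ritz values of all cycles so far [6];
- for deflated restarting, the Ritz values of the current cycle and those discarded at earlier restarts [7].

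The current cycle may be unfinished. Sections 2–4 apply to all three methods.

Put $\chi_0=1$. Let $G$ be the compression of $A$ to the orthonormal basis of the current cycle after step $m$. Let $\hat G$, which may be empty, be $G$ without its last row and column. In all three cases
$$\Lambda_m(z):=\frac{\chi_m(z)}{\chi_{m-1}(z)}=\frac{\det(zI-G)}{\det(zI-\hat G)},\qquad \|G\|\le r. \tag{2.1}$$
The following is the standard bound for the transfer function of a contraction.

**Lemma 2.1.** *For $|z|>r$ we have $|\Lambda_m(z)-z|\le r$. Hence $|\chi_m(z)|\ge(|z|-r)^m$, and the sums of the zeros of $\chi_m$ and $\chi_{m-1}$ differ by at most $r$.*

*Proof.* Write $G=\begin{pmatrix}\hat G&a\\ b^*&\alpha\end{pmatrix}$, $x=(zI-\hat G)^{-1}a$ and $\omega=\alpha+b^*x$. The Schur complement formula gives $\Lambda_m(z)=z-\omega$. Since $G\binom x1=\binom{zx}{\omega}$, we have $|z|^2\|x\|^2+|\omega|^2\le r^2(\|x\|^2+1)$, so $|\omega|\le r$. The difference of the two sums is $\alpha$. ∎

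### 2.2 The estimate and its failure sets

Unless stated otherwise, $f$ is analytic on a neighbourhood of $|z|\le r$ and is not a polynomial. Fix a node $z_0$ with $|z_0|\le r$. Saad takes $z_0=0$, and Jia and Lv take $z_0=h_{1,1}$. Let
$$\phi_1(z)=\frac{f(z)-f(z_0)}{z-z_0}.$$
We write $f[\chi_m]$ for the divided difference at the zeros of $\chi_m$, and $f[\chi_m,z]$ when $z$ is added to the nodes. Define
$$w_m=\chi_m(A)v,\qquad t_m=f[\chi_m,z_0]=\phi_1[\chi_m],\qquad u_m(z)=\phi_1[\chi_m,z],\qquad u_0=\phi_1 .$$
We consider only steps before breakdown, so $w_m\ne0$.

Since $f-q_{m-1}=\chi_m\,f[\chi_m,\cdot]$ and $f[\chi_m,z]=t_m+(z-z_0)u_m(z)$, the error is
$$E_m=f(A)v-q_{m-1}(A)v=t_mw_m+E_m^{(2)},\qquad E_m^{(2)}=(A-z_0I)u_m(A)w_m. \tag{2.2}$$
The vector $t_mw_m$ is the first term of the expansion in [14]. The estimate, denoted $\xi_2$ there, is
$$\xi_m=|t_m|\,\|w_m\|.$$
For the Arnoldi method it equals $\|v\|\,h_{m+1,m}|e_m^T\phi_1(H_m)e_1|$.

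We measure the dominance of the first term by
$$D_m=\xi_m/\|E_m^{(2)}\|,$$
with $D_m=\infty$ if $E_m^{(2)}=0$. When $D_m>0$, the error norm differs from $\xi_m$ by at most $\xi_m/D_m$. So the estimate is asymptotically exact on any set of steps along which $D_m\to\infty$.

**Definition 2.1.** An infinite set $X$ of steps is a *failure set* if $E_m\neq 0$ for large $m\in X$ and $\xi_m/\|E_m\|\to0$ along $X$. Equivalently, $D_m\to0$ along $X$.

*Remark 2.1.* If the vectors $A^kv$ are linearly independent, then $w_m\neq0$ and $E_m\ne0$ for all $m$. Indeed, $f-q_{m-1}=pg$ with $p$ a nonzero polynomial and $g$ free of zeros on $|z|\le r$, so $g(A)$ is invertible and $p(A)v\ne0$.

We also use the Hermite–Genocchi formula in the form
$$n!\,f[x_0,\dots,x_n]=\mathbb E\,f^{(n)}(Z),\qquad Z=\textstyle\sum_i\sigma_ix_i, \tag{2.3}$$
where $(\sigma_i)$ is uniformly distributed on the simplex. The mean of $Z$ is the average $\bar x$ of the nodes. If all $|x_i|\le r$, then
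$$\mathbb E|Z-\bar x|^2=\frac{\sum_i|x_i-\bar x|^2}{(n+1)(n+2)}\le\frac{r^2}{n+2}. \tag{2.4}$$

## 3 An inequality linking the steps

Let $\|g\|_\rho$ be the root mean square of $g$ on $|z|=\rho$. Let $P_+$ retain the nonnegative powers of a Laurent series. It does not increase $\|\cdot\|_\rho$.

The remainder at one step is controlled by the first term and the remainder at the next. Remainders of smooth functions decay quickly, so first terms must account for the decay. The next theorem makes this quantitative.

**Theorem 3.1.** *Let $f$ be analytic on $|z|\le R$, let $r<\rho\le R$, and put $K_\rho=\|A-z_0I\|(1-r^2/\rho^2)^{-1/2}$. For $0\le L<M$,*
$$\prod_{m=L+1}^{M}(\rho+r+K_\rho D_m)\ \ge\ \frac{\|u_L\|_\rho}{\|\phi_1\|_R}\,\min_{|z|=R}|\chi_M(z)|\ \ge\ \frac{\|u_L\|_\rho}{\|\phi_1\|_R}\,(R-r)^M. \tag{3.1}$$

*Proof.* The interpolant of $\phi_1$ at the zeros of $\chi_m$ has coefficient $t_m$ at $z^{m-1}$. Therefore
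$$\phi_1/\chi_m=u_m+y_m,\qquad y_m(z)=t_m/z+O(z^{-2}), \tag{3.2}$$
with $y_m$ analytic in $|z|>r$. Thus $u_m=P_+(\phi_1/\chi_m)$, and
$$\|u_M\|_\rho\le\|u_M\|_R\le\|\phi_1\|_R\big/\min_{|z|=R}|\chi_M|. \tag{3.3}$$
Multiply (3.2) by $\Lambda_m(z)=z+O(1)$ and apply $P_+$. This gives
$$u_{m-1}=t_m+P_+(\Lambda_mu_m).$$
By Lemma 2.1, $\|u_{m-1}\|_\rho\le|t_m|+(\rho+r)\|u_m\|_\rho$.

The Cauchy–Schwarz inequality, applied to the Taylor series of $u_m$, gives $\|E_m^{(2)}\|\le K_\rho\|u_m\|_\rho\|w_m\|$. We may assume that the $D_m$ in (3.1) are finite. Then $|t_m|\le K_\rho D_m\|u_m\|_\rho$, and so
$$\|u_{m-1}\|_\rho\le(\rho+r+K_\rho D_m)\|u_m\|_\rho .$$
Iterate this inequality and use (3.3) and Lemma 2.1. ∎

For $L=0$, the right side of (3.1) involves neither $v$ nor the Ritz values.

**Corollary 3.1.** *Suppose that the method runs for infinitely many steps.*

1. *Let $f$ be analytic on $|z|\le R$ with $R>r$, and put*
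$$\delta=\limsup_{m\to\infty}\ \min_{|z|=R}|\chi_m(z)|^{1/m}\ \ge R-r.$$
*If $\delta>2r$, and in particular if $R>3r$, then $\limsup D_m>0$. Hence $\|E_m\|\le C\xi_m$ for infinitely many $m$.*
2. *If $f$ is entire, then $\limsup D_m=\infty$.*
3. *If $f$ is entire of exponential type at most $\tau$, where $\tau>0$, then*
$$\limsup_{m\to\infty}\frac{D_m}{m}\ge\frac1{\tau\|A-z_0I\|}.$$

*Proof.* No $u_L$ vanishes identically, since $f$ is not a polynomial. If $K_\rho D_m\le c$ for all $m>L$, taking $M$th roots in (3.1) gives $\rho+r+c\ge\delta$. Taking $\rho$ close to $r$ proves the first assertion. Letting $R\to\infty$ with $\rho$ fixed proves the second.

For the third, suppose that $K_\rho D_m\le cm$ for $m>L$. The product in (3.1) is then at most $(cM/e)^Me^{o(M)}$. With $R=r+M/\tau$ we have $\|\phi_1\|_R\le e^{M+o(M)}$, so the right side is at least $(M/(e\tau))^Me^{-o(M)}$. Hence $c\ge1/\tau$. Now let $\rho\to\infty$. ∎

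*Remark 3.1.* Equality holds in the third assertion for $A=S$, $v=e_1$, $z_0=0$ and $f(z)=e^{\tau z}$, where $D_m\sim m/\tau$. Theorem 5.2 will show that the constant $2$ in the first assertion is also optimal.

## 4 Failure sets for entire functions

### 4.1 Arbitrary entire functions

**Theorem 4.1.** *Let the vectors $A^kv$ be linearly independent. An infinite set $X$ is a failure set for some entire $f$ if and only if its complement is infinite. In that case $f$ can be chosen with $\xi_m=0$ for all $m\in X$ and $|f^{(k)}(z)|\le1$ for all $k\ge0$ and $|z|\le r$.*

*Proof.* Necessity is part 2 of Corollary 3.1. For sufficiency, regard $t_m$ as a linear functional of $f$. It annihilates polynomials of degree less than $m$, and $t_m(z^m)=1$. Solving a triangular system, we find for each $n\ge1$ a monic polynomial $Q_n$ of degree $n$ with $t_m(Q_n)=0$ for all $m\ge1$ other than $n$.

Put $f=\sum_{n\notin X}\varepsilon_nQ_n$, where $\varepsilon_n>0$ is so small that $\varepsilon_nQ_n$ and all its derivatives are bounded by $2^{-n}$ on $|z|\le r+n$. Then $f$ is entire and satisfies the derivative bounds. We have $t_m(f)=0$ for $m\in X$, and $t_n(f)=\varepsilon_n$ for $n\notin X$. In particular $f$ is not a polynomial, and Remark 2.1 applies. ∎

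### 4.2 Laplace and Fourier transforms

Many functions arising from differential equations have the form
$$f(z)=\int e^{\zeta z}\,d\nu(\zeta), \tag{4.1}$$
where $\nu$ is a finite complex measure on a union of $p$ segments $[0,\zeta_j]$ with distinct directions. The case $p=1$ contains $e^{-\tau z}$, the $\varphi$-functions and all finite Laplace transforms. The case $p=2$ contains $\cos\tau z$, $\sin\tau z$ and all Fourier transforms of compactly supported measures. No sign or regularity condition is placed on $\nu$.

We need two lemmas. The second is in the spirit of the Ahlfors–Heins theorem [3, Chapter 7] and of Pólya's density theorems for Taylor coefficients [16]. Let $\Pi$ be the half-plane $\operatorname{Re}z>0$.

**Lemma 4.1.** *Let $P\ne0$ be a polynomial of degree $n$ and let $\varepsilon>0$. For all real $x$ outside a set of measure at most $Cn/\varepsilon$, with $C$ absolute,*
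$$|P(x+\zeta)|\le e^{\varepsilon|\zeta|}|P(x)|\quad\text{for all }\zeta\in\mathbb C. \tag{4.2}$$

*Proof.* Obtain $\tilde P$ from $P$ by reflecting the zeros in the upper half-plane across the real axis. Then $|\tilde P|=|P|$ on $\mathbb R$, and comparing factors gives
$$|P(x+\zeta)|\le|\tilde P(x+\operatorname{Re}\zeta+i|\zeta|)|.$$
In the upper half-plane, $\tilde P'/\tilde P$ is the Cauchy transform of a positive measure of mass $n$ on $\mathbb R$. Let $N(x)$ be the supremum of its modulus over the cone $|\operatorname{Re}z-x|\le\operatorname{Im}z$. The weak type inequality for Poisson and conjugate Poisson integrals [9, Chapters I and III] states that $\{N>\lambda\}$ has measure at most $Cn/\lambda$. If $N(x)\le\varepsilon/\sqrt2$, integrating $\tilde P'/\tilde P$ from $x$ to $x+\operatorname{Re}\zeta+i|\zeta|$ gives (4.2). ∎

**Lemma 4.2.** *Let $\mu\not\equiv0$ be bounded and analytic in $\Pi$. There are a sparse set $X$, a number $\lambda\in(0,1]$ and a constant $C$ such that*
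$$\mu(m)\ne0,\qquad |\mu(m+k)|\le C^{k+1}|\mu(m)|\qquad(m\notin X,\ k\ge0),$$
*and, for each fixed $k$, $\mu(m+k)/\mu(m)\to\lambda^k$ as $m\to\infty$ outside $X$.*

*Proof.* Assume $|\mu|\le1$. Write $\mu=Be^{-Q}$, where $\operatorname{Re}Q\ge0$ and $B$ is a product of unimodular multiples of the factors $b_j(z)=(z-z_j)/(z+\bar z_j)$, with
$$\sum_j\frac{\operatorname{Re}z_j}{(1+|z_j|)^2}<\infty. \tag{4.3}$$
By the Herglotz representation, $Q'(x)$ tends to a limit $a\ge0$ as $x\to+\infty$. Put $\lambda=e^{-a}$.

Let $M$ run through the powers of two. Call $z_j$ *near* if $|z_j-2M|\le3M/2$, and *far* otherwise. Let $P$ be the monic polynomial with the near zeros and let $n_M$ be its degree. A near zero contributes at least $c/M$ to (4.3), and each zero is near for at most three values of $M$. Hence $\sum_M n_M/M<\infty$. Choose $\varepsilon_M\to0$ with $\sum_M n_M/(M\varepsilon_M)<\infty$.

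For $x\in[M,3M]$, both $|b_j'(x)/b_j(x)|$ and $-x^{-1}\log|b_j(x)|$ are at most $2\operatorname{Re}z_j/|x-z_j|^2$. A far zero satisfies $|x-z_j|\ge(|z_j|+M)/9$. By (4.3) and dominated convergence, the far part of $B$ therefore has logarithmic derivative $o(1)$ and modulus $e^{-o(M)}$ on $[M,3M]$. The denominators of the near factors contribute at most $n_M/M$ to the logarithmic derivative. Thus
$$\mu=P\,\Theta,\qquad \Theta'/\Theta=-a+o(1)\ \text{ uniformly on }[M,3M]. \tag{4.4}$$

Put an integer $m\in(M,2M]$ into $X$ if no $x\in[m-1,m]$ satisfies (4.2) with $\varepsilon=\varepsilon_M$. By Lemma 4.1 there are at most $Cn_M/\varepsilon_M$ such integers, so $X$ is sparse.

For $m\notin X$ take such an $x$. The entire functions $\zeta\mapsto P(x+\zeta)/P(x)$ equal $1$ at the origin and are bounded by $e^{\varepsilon_M|\zeta|}$, so they tend to $1$ locally uniformly. With (4.4), this proves the limit. It also gives $\mu(m)\neq0$ and $|\mu(m+k)|\le2e^k|\mu(m)|$ for $k\le M$ and large $M$.

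For $k>M$, take $\zeta=-2x$ in (4.2). The near part of $B$ has modulus $|P(x)/P(-x)|\ge e^{-2\varepsilon_Mx}$ at $x$. Hence $|\mu(x)|\ge e^{-(a+o(1))x}$, and $|\mu(m)|\ge e^{-(2a+1)M}$ for large $M$. Since $|\mu|\le1$, we get $|\mu(m+k)|\le e^{(2a+1)k}|\mu(m)|$. Adding finitely many integers to $X$ completes the proof. ∎

**Theorem 4.2.** *Let $f$ have the form (4.1). There is a sparse set $X_f$ depending only on $f$, and there are constants $c>0$ and $m_0$ depending only on $f$ and $r$, with the following property. Let $m\ge m_0$ and $m\notin X_f$, and suppose that $m+p-1$ steps are performed without breakdown. If $n$ maximizes $n!\,|t_n|$ over $m\le n\le m+p-1$, then*
$$D_n\ge cn,\qquad\text{and so}\qquad\left|\frac{\|E_n\|}{\xi_n}-1\right|\le\frac1{cn}.$$

*Proof.* Parametrize $(0,\zeta_j]$ by $t\zeta_j$, let $\nu_j$ be the resulting measure on $(0,1]$, and put $\mu_j(z)=\int t^z\,d\nu_j(t)$. These functions are bounded and analytic in $\Pi$, and
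$$f^{(n)}(0)=\sum_j\zeta_j^n\mu_j(n)\qquad(n\ge1).$$
Discard the indices with $\mu_j\equiv0$. At least one remains. Apply Lemma 4.2 to each $\mu_j$, and let $X_f$ be the union of the sparse sets obtained. Put
$$\omega_j=\lambda_j\zeta_j,\qquad a_j=\zeta_j^m\mu_j(m),\qquad s_m=\sum_j|a_j|.$$
The $\omega_j$ are distinct. All limits below are as $m\to\infty$ outside $X_f$, and they are uniform in $A$, $v$, $z_0$ and the method.

Dominated convergence in the Taylor series gives, for $0\le k\le p$ and $|z|\le2r$,
$$f^{(m+k)}(z)=\sum_ja_j\omega_j^ke^{\omega_jz}+o(s_m). \tag{4.5}$$
Let $\bar x_n$ be the average of $z_0$ and the zeros of $\chi_n$. Lemma 2.1 gives $|\bar x_n-\bar x_{n-1}|\le2r/(n+1)$. Together with (2.3), (2.4) and (4.5), this yields
$$(m+k)!\,t_{m+k}=\sum_j\bigl(a_je^{\omega_j\bar x_m}\bigr)\omega_j^k+o(s_m),\qquad0\le k<p .$$
The Vandermonde matrix $[\omega_j^k]$ has full column rank, and $|e^{\omega_j\bar x_m}|\ge e^{-r|\omega_j|}$. So the maximizing $n$ satisfies $n!\,|t_n|\ge cs_m$ for large $m$.

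On the other hand, (2.3) and (4.5) give $\|u_n\|_{2r}\le Cs_m/(n+1)!$. Hence $D_n\ge|t_n|/(K_{2r}\|u_n\|_{2r})\ge cn$. ∎

**Corollary 4.1.** *Let $f$ have the form (4.1), and let the method run for infinitely many steps. Then $\|E_m\|/\xi_m=1+O(1/m)$ on a set of steps of lower density at least $1/p$. For $p=1$ this holds outside a sparse set.*

*Proof.* A sparse set has density zero, and each step lies in at most $p$ of the windows in Theorem 4.2. ∎

*Remark 4.1.* The density $1/p$ is optimal, as $A=S$, $v=e_1$, $z_0=0$ and $f(z)=\sum_n z^{pn}/(pn)!$ show. For $p=2$, take instead a symmetric tridiagonal $A$ with zero diagonal, $v=e_1$ and $z_0=h_{1,1}=0$. The nodes are symmetric about the origin, so $\xi_m=0$ at all odd steps for the cosine and at all even steps for the sine. With an even restart length, the estimate for the sine vanishes at the end of every cycle. For such functions one should therefore inspect two consecutive steps. Theorem 4.2 selects between them using computed data.

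### 4.3 A converse of Müntz type

We now show that every sparse set occurs, whatever the operator. The tool is an interpolation lemma, proved by the singular weight method of Berndtsson and Ortega Cerdà [2].

We use Hörmander's theorem [10] in the following form. Let $\Psi$ be subharmonic on a plane domain, with $\Delta\Psi\ge\kappa$ for a smooth function $\kappa\ge0$. Then $\bar\partial U=g$ has a solution with
$$\int|U|^2e^{-2\Psi}\le2\int|g|^2e^{-2\Psi}/\kappa$$
whenever the right side is finite.

**Lemma 4.3.** *For every sparse set $X$ there is a Lipschitz function $W\le0$ on $\Pi$ with the following property. Let $\mathcal H$ be the space of analytic functions on $\Pi$ with $\int_\Pi|\mu|^2e^{-2W}<\infty$, and let $\ell$ be the space of sequences with $\sum_{m\in X}|c_m|^2e^{-2W(m)}<\infty$. Every sequence in $\ell$ is the restriction to $X$ of a function in $\mathcal H$.*

*Proof.* Let $Y=\bigcup_{m\in X}[m-\frac12,m+\frac12]$, so that $\int_Ydt/t<\infty$. In the upper half-plane put
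$$F(z)=\int_Y\Bigl(\frac1{t-z}-\frac1{t+z}\Bigr)dt,\qquad \Phi=\frac F{1-iF}=i-\frac i{1-iF}.$$
Since $\operatorname{Im}F\ge0$, we have $|\Phi|\le1$ and $\operatorname{Im}\Phi\ge0$. The boundary function $h=\operatorname{Im}\Phi$ is even. It is at least $1/2$ almost everywhere on $Y$, because $\operatorname{Im}F=\pi$ there.

On the imaginary axis, $F$ and $\Phi$ are purely imaginary and $\operatorname{Im}\Phi\le\operatorname{Im}F$. Integrating these two Poisson integrals against $dy/y$ gives $\int_0^\infty h(t)\,dt/t\le\pi\int_Ydt/t$. Comparing imaginary parts then shows that
$$\pi\Phi(z)=\int_0^\infty\Bigl(\frac1{t-z}-\frac1{t+z}\Bigr)h(t)\,dt .$$
Define
$$W(z)=4\int_0^\infty\log\left|\frac{z-t}{z+t}\right|h(t)\,dt .$$
This function is continuous, nonpositive and symmetric about the real axis. In the first quadrant,
$$|\nabla W|=4\left|\pi\Phi(z)+2\int_0^\infty\frac{h(t)}{z+t}\,dt\right|$$
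is bounded, so $W$ is Lipschitz. Its Riesz measure $\Delta W/2\pi=4h(t)\,dt$ is at least twice the length measure on $Y$.

Take a smooth radial probability density $\kappa_0$, supported in $|z|\le\frac12$ and positive on $|z|\le\frac13$. Put
$$\gamma(z)=\log|z|+(\kappa_0*\log|\cdot|)(z)-2\int_{-1/2}^{1/2}\log|z-t|\,dt,\qquad\Psi(z)=W(z)+\sum_{m\in X}\gamma(z-m).$$
Since $\gamma(z)=O(|z|^{-2})$ at infinity,
$$\Psi=W+\log\min\{1,\operatorname{dist}(\cdot,X)\}+O(1).$$
Also $\Psi$ is subharmonic, with $\Delta\Psi\ge\sum_{m\in X}\kappa_0(\cdot-m)$.

Given $(c_m)\in\ell$, let $V=\sum c_m\vartheta(\cdot-m)$, where $\vartheta$ is smooth, equal to $1$ on $|z|\le\frac14$ and supported in $|z|\le\frac13$. Hörmander's theorem gives $U$ with $\bar\partial U=\bar\partial V$ and $\int|U|^2e^{-2\Psi}<\infty$. Near each $m\in X$, the function $U$ is analytic and $e^{-2\Psi}$ is not integrable, so $U(m)=0$. Then $\mu=V-U$ lies in $\mathcal H$ and $\mu(m)=c_m$. ∎

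**Theorem 4.3.** *Let the vectors $A^kv$ be linearly independent and let $\tau>0$. An infinite set $X$ is a failure set for some function*
$$f(z)=\int_0^\tau e^{-tz}b(t)\,dt,\qquad 0\ne b\in L^2(0,\tau),$$
*if and only if $\sum_{m\in X}1/m<\infty$. In that case $b$ can be chosen so that $\xi_m=0$ for all $m\in X$.*

*Proof.* Necessity is Corollary 4.1. Conversely, let $X$ be sparse, choose a positive integer $n_0\notin X$, and put $X'=X\cup\{n_0\}$. Apply Lemma 4.3 to $X'+1$, and define
$$\mathcal R_k:\mathcal H\to\ell,\qquad\mathcal R_k\mu=\bigl(\mu(m+1+k)\bigr)_{m\in X'} .$$
The mean value inequality on discs of radius $1/2$ and the Lipschitz property of $W$ give $\|\mathcal R_k\|\le C^{k+1}$. The operator $\mathcal R_0$ is onto.

Since $W\le0$, each $\mu\in\mathcal H$ is square integrable on $\Pi$, and hence lies in the Hardy space $H^2$ of $\operatorname{Re}z>\frac12$. By the Paley–Wiener theorem, $\mu(n+1)=\int_0^1t^nb_0(t)\,dt$ for some $b_0\in L^2(0,1)$. For $0<\eta\le\tau$ put
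$$f(z)=\int_0^1e^{-\eta tz}b_0(t)\,dt=\sum_{n\ge0}\mu(n+1)\frac{(-\eta z)^n}{n!}.$$
By (2.3), $|t_m(z^{m+k})|\le\binom{m+k}kr^k$. Therefore
$$m!\,(-\eta)^{-m}t_m(f)=\mu(m+1)+\sum_{k\ge1}\psi_{m,k}\,\mu(m+1+k),\qquad|\psi_{m,k}|\le\frac{(\eta r)^k}{k!},$$
with $\psi_{m,k}$ independent of $\mu$.

The right side defines an operator $\mathcal H\to\ell$ that tends to $\mathcal R_0$ in norm as $\eta\to0$. Surjective operators form an open set, so it is onto for small $\eta$. Choose $\mu$ with $t_m(f)=0$ for $m\in X$ and $t_{n_0}(f)\ne0$. After rescaling $t$, the function $f$ has the required form. It is nonzero and tends to zero along the positive axis, so it is not a polynomial. Remark 2.1 gives $E_m\ne0$. ∎

## 5 Failure at all steps

We turn to functions whose singularities are too close for Corollary 3.1. In this section the method is not restarted.

### 5.1 Hermitian problems

For Hermitian $A$, the definitions of Section 2 require only that $f$ be analytic near a real interval containing the spectrum and $z_0$. If the Lanczos coefficients converge and the spectrum is an interval, this already excludes failure at all steps.

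**Proposition 5.1.** *Let $A$ be Hermitian with spectrum $[-2,2]$, and suppose that $h_{m,m}\to0$ and $h_{m+1,m}\to1$. If $z_0\in[-2,2]$, and $f$ is analytic near $[-2,2]$ and not a polynomial, then $\limsup D_m>0$.*

*Proof.* Put $z=\zeta+1/\zeta$. Choose $1<\rho<R$ so that $f$ is analytic on and inside the ellipse $|\zeta|=R$. By ratio asymptotics [15], $\Lambda_m\to\zeta$ locally uniformly in $|\zeta|>1$. Expansion in Chebyshev polynomials of the second kind gives
$$(1-\zeta^{-2})u_m=\sum_{k\ge0}b_k(\zeta^k-\zeta^{-k-2}).$$
Let $U_m=\sum b_k\zeta^k\not\equiv0$, and take norms and $P_+$ in the variable $\zeta$. Then $|u_m|\le\sum(k+1)|b_k|\le C\|U_m\|_\rho$ on $[-2,2]$.

By (3.2), $(1-\zeta^{-2})\phi_1/\chi_m=U_m+t_m/\zeta+O(\zeta^{-2})$. As in Theorem 3.1, we obtain $U_{m-1}=t_m+P_+(\Lambda_mU_m)$ and
$$\|U_{m-1}\|_\rho\le(\rho+o(1)+CD_m)\|U_m\|_\rho,\qquad\|U_m\|_\rho\le R^{-m+o(m)}.$$
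These inequalities are incompatible with $D_m\to0$. ∎

The conclusion fails for periodic coefficients.

**Theorem 5.1.** *Let $A$ be the symmetric tridiagonal matrix of order $N\le\infty$ with off-diagonal entries $1$ and diagonal $2,2,-2,-2,2,2,-2,-2,\dots$. Let $v=e_1$ and let $z_0$ be real, for instance $z_0=h_{1,1}=2$. There is a real rational function $f$, independent of $N$, whose poles are the eight nonreal roots of*
$$(z^2-6)^2=14\pm2i\sqrt7,$$
*such that*
$$cq^m\le\|E_m\|\le Cq^m,\qquad\xi_m\le Cq^{3m}\qquad(1\le m\le N-8).$$
*Here $q\approx0.62$, and $c,C$ do not depend on $m$ or $N$.*

*Proof.* Let $\alpha_0=\alpha_1=2$ and $\alpha_{j+2}=-\alpha_j$ for $j\in\mathbb Z$, and put
$$(J\psi)_j=\psi_{j+1}+\alpha_j\psi_j+\psi_{j-1}.$$
With $\chi_{-1}=0$, the sequence $\chi_j(s)$ satisfies $(J\chi)_j=s\chi_j$ for $j\ge0$. We shall find four values of $s$ for which the reciprocals of the growing Floquet solutions are linearly dependent.

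*The solutions.* Let $l=-1+i\sqrt7$. Choose $\kappa$ with $\kappa-1/\kappa=l$ and $|\kappa|>1$, and put $k=\kappa+1/\kappa$ and $q=|\kappa|^{-1/2}$. Then $k^2=l^2+4=-2-2i\sqrt7$ and $lk^2=16$. Consider the four pairs $(\sigma,s)$ with
$$2\sigma^2+k\sigma-2=0,\qquad s^2=6+k+4\sigma .$$
Their second components $s_1,\dots,s_4$ are the roots of $(s^2-6)^2=k^2+16=14-2i\sqrt7$. Define two-sided sequences by
$$x_0=1,\qquad x_1=\sigma,\qquad x_{j+2}=(-1)^j\kappa x_j,$$
$$sy_0=2+(1-1/\kappa)\sigma,\qquad sy_1=1+\kappa+2\sigma,\qquad y_{j+2}=-(-1)^j\kappa y_j .$$
Then $Jx=sy$ and $Jy=sx$. It suffices to check this at $j=0,1$, using $s^2\sigma=4+(6-k)\sigma$. So $\psi(s)=x+y$ is a nonzero solution of $J\psi=s\psi$ with $\psi_{j+4}=\kappa^2\psi_j$, and $\psi(-s)=x-y$.

No $\psi_j(s)$ vanishes. Otherwise the entries to its left would form an $\ell^2$ eigenvector of a self-adjoint operator with the nonreal eigenvalue $s$. Hence $|\psi_j(s)|\asymp q^{-j}$.

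*The dependence.* Put
$$b_j=\frac12\Bigl(\frac1{\psi_j(s)}+\frac1{\psi_j(-s)}\Bigr)=\frac{x_j}{x_j^2-y_j^2},$$
so that $b_{j+2}=(-1)^jb_j/\kappa$. With $P=2-k$ and $Q=\kappa(2+k)$, substitution gives
$$\kappa s^2/b_0=P\sigma^2+4\sigma+Q=(P+Q)+(4-Pk/2)\,\sigma,$$
$$s^2/b_1=P\sigma-4\kappa-Q/\sigma=-(4\kappa+Qk/2)+(P-Q)\,\sigma .$$
The determinant of the two linear expressions in $\sigma$ is
$$P^2-Q^2+(4-Pk/2)(4\kappa+Qk/2)=\tfrac14\kappa\,(l-4)(lk^2-16)=0 .$$
Thus $b_1/b_0$ is the same for both values of $\sigma$, and the two sequences $(b_j)$ are proportional. There are therefore nonzero $c_1,\dots,c_4$ with
$$\sum_{i=1}^4c_i/\psi_j(s_i)=0\quad\text{for all }j. \tag{5.1}$$

*The function.* The transfer matrix over one period has determinant one, so the second Floquet multiplier is $\kappa^{-2}$. Hence $\chi_m(s_i)=\beta_i\psi_m(s_i)+O(q^m)$. Here $\beta_i\ne0$, since $s_i$ is not an eigenvalue of the semi-infinite matrix. Let
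$$\phi_1(z)=\sum_{i=1}^4\Bigl(\frac{c_i\beta_i}{s_i-z}+\frac{\overline{c_i\beta_i}}{\bar s_i-z}\Bigr),\qquad f(z)=(z-z_0)\phi_1(z).$$
We have $w_m=e_{m+1}$, and (5.1) gives
$$t_m=2\operatorname{Re}\sum_{i=1}^4c_i\beta_i/\chi_m(s_i)=O(q^{3m}).$$

Write $f=\text{const}+\sum_{i=1}^8d_i/(s_i-z)$, where $s_{i+4}=\bar s_i$. The poles are distinct and all $d_i\ne0$. Then
$$E_m=\sum_{i=1}^8\frac{d_i}{\chi_m(s_i)}(s_iI-A)^{-1}e_{m+1},$$
which gives the upper bound on $\|E_m\|$. Multiplication by $\prod_i(s_iI-A)$ turns $E_m$ into $g(A)e_{m+1}$, where $g$ is a polynomial of degree at most $7$ whose coefficient vector has norm at least $cq^m$. Entries $m+1,\dots,m+8$ of $g(A)e_{m+1}$ arise from these coefficients through a unit triangular matrix with bounded entries. This gives the lower bound. ∎

*Remark 5.1.* The other estimate studied in [14] is the generalized residual $\|v\|h_{m+1,m}|e_m^Tf(H_m)e_1|$. The same proof shows that it fails in the same way for the function $\phi_1$ above.

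### 5.2 Non-Hermitian problems

**Theorem 5.2.** *For every $\theta\in(1,2)$ there are an operator $A$ on $\ell^2$ and a function $f$, analytic on $|z|\le R=\theta\|A\|$, such that for $v=e_1$ and $z_0=h_{1,1}=0$,*
$$\xi_m\le e^{-c\sqrt m}\,\|E_m\|\quad\text{and}\quad E_m\neq0\qquad\text{for all large }m .$$
*Moreover $\delta=R$. Hence the constant $2$ in Corollary 3.1 cannot be lowered.*

*Proof.* Fix $R_0\in(\theta,2)$. Let $\alpha_1=0$ and $\alpha_j=e^{i\sqrt j}$ for $j\ge2$, and put $\pi_m(z)=\prod_{j\le m}(z-\alpha_j)$. The $\alpha_j$ are equidistributed on the unit circle, so $|\pi_m(z)|^{1/m}\to|z|$ locally uniformly in $|z|>1$.

Let $y_1=y_2=0$ and $y_{m+1}=1/m$ for $m\ge2$, and define
$$B=\operatorname{diag}(\alpha_j)+\varepsilon S,\qquad T=I+\varepsilon e_1y^T,\qquad A=T^{-1}BT .$$
Then $1\le\|A\|\le1+O(\varepsilon)$. Choose $0<\varepsilon<1/2$ so that $R=\theta\|A\|<R_0$. The matrix $A$ is upper Hessenberg with subdiagonal $\varepsilon$ and first entry zero. Since $\pi_m(A)e_1=\varepsilon^m(e_{m+1}-\varepsilon y_{m+1}e_1)$,
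$$\chi_m=\pi_m+\varepsilon^{m+1}y_{m+1},\qquad w_m=\varepsilon^me_{m+1}.$$
In particular $\delta=R$.

Let $f=\sum_n\sigma_nR_0^{-n}\pi_n$, where the $\sigma_n$ are independent and uniform on the unit circle. This function is analytic in $|z|<R_0$. Put $g_m=f[\chi_m,\cdot]$. Replacing $\chi_m$ by $\pi_m$ in the Cauchy integral for $g_m$ over the circle of radius $R$ gives, for $|z|\le1$,
$$g_m(z)=\sum_{n\ge m}\sigma_nR_0^{-n}\prod_{j=m+1}^n(z-\alpha_j)+O(\varepsilon^m). \tag{5.2}$$
At $z=0$ this yields $\xi_m\le C\varepsilon^mR_0^{-m}$.

Choose a small $\vartheta>0$ with $2\cos\vartheta>R_0$. Choose $n_1$ so that every point of the unit circle is within angle $\vartheta$ of one of $\alpha_2,\dots,\alpha_{n_1}$. For $m\ge n_1$,
$$TE_m=\varepsilon^mg_m(B)(e_{m+1}+\varepsilon m^{-1}e_1).$$
The first $n_1$ entries of $g_m(B)e_{m+1}$ vanish, while the $j$th entry of $g_m(B)e_1$ is $\varepsilon^{j-1}g_m[\alpha_1,\dots,\alpha_j]$. Newton's interpolation formula therefore gives
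$$\|E_m\|\ge c\,\varepsilon^mm^{-1}\max_{j\le n_1}|g_m(\alpha_j)|. \tag{5.3}$$

Let $\lambda_m$ be one of $\alpha_2,\dots,\alpha_{n_1}$ within angle $\vartheta$ of $-\alpha_m$. For $m<j\le m+\vartheta\sqrt m$ we have $\sqrt j-\sqrt m\le\vartheta/2$, so $|\lambda_m-\alpha_j|\ge2\cos\vartheta$. At $z=\lambda_m$, the term $n=m+\lfloor\vartheta\sqrt m\rfloor$ of (5.2) thus has modulus at least $R_0^{-m}e^{c\sqrt m}$ for large $m$.

Condition on all the other $\sigma_j$. The probability that the sum in (5.2) is smaller than $m^{-2}$ times this term is $O(m^{-2})$. By the Borel–Cantelli lemma, almost surely
$$|g_m(\lambda_m)|\ge\tfrac12m^{-2}R_0^{-m}e^{c\sqrt m}\quad\text{for all large }m.$$
Combining this with (5.3) and the bound on $\xi_m$ proves the theorem. ∎

## 6 Conclusion

For a bounded operator with an infinite-dimensional Krylov space, we have determined the failure sets of the first-term estimate for two classes of functions. For entire functions they are the infinite sets with infinite complement. For finite Laplace transforms they are the infinite sets with $\sum1/m<\infty$. Neither answer depends on the operator, the node or the use of restarts. Thus the smoothness hypothesis of Jia and Lv guarantees accuracy only along a subsequence, while the exponential, cosine and sine in their experiments belong to classes where much more is true.

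Two limitations remain. The constants in Theorem 4.2 depend on $f$ and $\|A\|$ and are not explicit, so that theorem says nothing about the early steps of a stiff problem. Also, the threshold for failure at all steps is sharp in terms of $\delta$, but in terms of the radius of analyticity alone we have only located it between $2\|A\|$ and $3\|A\|$.
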